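# Rigidity and a Width Law for Hub-Free Ordinal Alignment of Noisy Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triplet and Quadruplet Similarity Indices (TSI, QSI) have a known chance level. Between noisy modalities a perfect score is out of reach, so it is unclear what a good score is and what it implies. We answer both questions when the two representations are arbitrary measurable functions, without distance ties, of jointly Gaussian latents with canonical correlations $\rho=\rho_1\ge\rho_2\ge\cdots$, where $0<\rho<1$. For *hub-free* representations, in which the candidates of a comparison do not by themselves bias its outcome, both population indices are at most $\frac12+\frac1\pi\arcsin\rho^2$. Our main result is that this ceiling is rigid. If a hub-free pair comes within $\Delta$ of it, then all but an $O(\sqrt\Delta)$ fraction of the comparisons in both representations are those of one bilinear similarity on the latents. For hub-free Euclidean, inner-product or cosine embeddings of width $d\ge2$, the smallest achievable gap has order $\min_{k\le d}(1/k+\rho-\rho_k)$. For embeddings that are uniform on spheres, the TSI, QSI and Procrustes gaps are equivalent, and they bound the squared distance of each encoder from a linear map. All constants depend only on $\rho$.

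## 1 Introduction

Similarity scores are the main evidence that models of different modalities converge to a common representation (Huh et al., 2024; Gröger et al., 2026). Soares et al. (2026) proposed TSI and QSI to make such evidence interpretable. Each index is the probability that two representations answer a random distance comparison in the same way, and independent representations without ties score $\frac12$.

A chance level leaves three questions open.

*(i)* **What Is a Good Score?** An image and its caption share only part of their content. Huh et al. ask whether the missing alignment is noise or a real difference between models.

*(ii)* **What Does It Imply?** Classical uniqueness theorems for ordinal data need all comparisons to agree. They say nothing about a cross-modal score such as $0.57$.

*(iii)* **What Does Scale Buy?** Soares et al. find that both indices rise with the size of CLIP models. It is unclear how much alignment a given embedding width permits.

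We study these questions for arbitrary nonlinear encoders of two correlated Gaussian latents. A comparison involves *anchors* and *candidates*. We move the noise of the candidates onto one representation and the noise of the anchors onto the other. Near the optimum, Gaussian isoperimetry then makes one comparison rule nearly a halfspace in the candidates, and the other nearly a halfspace in the anchors. These two descriptions are compatible only if both rules are nearly the sign of one bilinear form.

Within this model, and in the absence of ties, our contributions are:

- **Noise Ceiling (Section 4.2):** Hub-free representations score at most $\frac12+\frac1\pi\arcsin\rho^2$.
- **Rigidity (Section 4.3):** A score near this ceiling, together with small hubness, forces a shared bilinear similarity. The rate is optimal and dimension-free, and the dissimilarities need only be symmetric.
- **Width Law (Section 4.4):** We determine up to constants the smallest gap of hub-free Euclidean, inner-product or cosine embeddings, for every width $d\geq2$ and every canonical spectrum.
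- **Equivalence with Procrustes Alignment (Section 4.5):** For embeddings uniform on spheres, the ordinal gaps and the Procrustes gap agree up to constants. Comparisons alone then certify linear recovery of latent directions.

## 2 Related Work

**Ordinal Similarity.** Soares et al. (2026) prove the chance level, outlier robustness and concentration of TSI and QSI. Schnaus et al. (2026) report that TSI tracks how well modalities can be aligned without paired data. Kleindessner and von Luxburg (2014) and Arias-Castro (2017) show that complete, correct comparisons determine a dense configuration in a fixed dimension up to similarity. Without a dimension restriction, ordinal agreement need not give geometric agreement (Shi et al., 2026). In our setting a constant fraction of comparisons disagree, and neither representation is a ground truth.

**Linear Identifiability.** Linear functions maximize correlation between Gaussian views (Lancaster, 1957). The closest earlier work is Klindt et al. (2026). They prove exact and approximate linear identifiability for whitened encoders that minimize a squared alignment loss, with equal latent correlations and width equal to the latent dimension. Balestriero and LeCun (2026) give a related ceiling for coordinate-based alignment. These objectives are quadratic in the encoders, and they are analyzed spectrally. TSI and QSI are discontinuous, ignore monotone changes of distance, and need no coordinates, so that argument does not apply. We do use it for the Procrustes side of Theorem 3.

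**Noise Stability and Hubs.** Our analytic input is the inequality of Borell (1985). Its stability was studied by Mossel and Neeman (2015) and Eldan (2015), and Heilman (2021) gave a version without logarithmic loss. Lemma 2 is a variant of these results, proved here in the form we need. We also use the linearity test of Blum, Luby and Rubinfeld (1993), in the Gaussian form used by Khot and Moshkovitz (2013). Our measure of hubness is a comparison-level analogue of the neighbor counts of Radovanović et al. (2010).

## 3 Background & Notation

Let $Z,Z'\in\mathbb R^n$ be jointly Gaussian with standard marginals and

$$\mathbb E[ZZ'^\top]=\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad \rho=\rho_1\ge\dots\ge\rho_n\ge0,\qquad 0<\rho<1.$$

These are canonical coordinates. Coordinates with $\rho_j=0$ carry information private to one modality.

The representations are $X=f(Z)$ and $Y=g(Z')$. The measurable maps $f,g$ include both the process that generates the data and the network that encodes it. The dissimilarities $d_X,d_Y$ are measurable, real-valued and symmetric. Subscripts on $X,Y,z$ denote independent samples. We assume throughout that there are **no ties**: $\mathbb P(d_X(X_1,X_2)=d_X(X_1,X_3))=0$, and likewise for $Y$. Quadruplet ties then also have probability zero.

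We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Gaussian $L^2$ norm. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\rho$. The weight that a vector or matrix puts on weaker latent directions is

$$\sigma(w)=\sum_j(\rho-\rho_j)w_j^2,\qquad \sigma(M)=\sum_{i,j}(\rho-\rho_j)M_{ij}^2 .$$

For a vector made of several latent blocks, the $\rho_j$ repeat in each block.

## 4 Near-Optimal Ordinal Alignment

### 4.1 Formal Definitions

We split the latents of a comparison into anchors $u$ and candidates $v$, and write its outcome under $X$ as $F(u,v)\in\{\pm1\}$. Here $x_i=f(z_i)$.

| Index | $u$ | $v$ | $F(u,v)$ | $\sqrt2\,Q_M(u,v)$ |
|---|---|---|---|---|
| TSI | $z_1$ | $(z_2,z_3)$ | $\operatorname{sign}(d_X(x_1,x_3)-d_X(x_1,x_2))$ | $z_1^\top Mz_2-z_1^\top Mz_3$ |
| QSI | $(z_1,z_3)$ | $(z_2,z_4)$ | $\operatorname{sign}(d_X(x_3,x_4)-d_X(x_1,x_2))$ | $z_1^\top Mz_2-z_3^\top Mz_4$ |

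Thus $\operatorname{sign}Q_M$ is the outcome under the bilinear similarity $z^\top M\tilde z$, and $\|Q_M\|=\|M\|_F$. Define $G$ from $(g,d_Y)$ as $F$ is defined from $(f,d_X)$. The population score of Soares et al. is

$$S=\mathbb P\big(F(u,v)=G(u',v')\big),$$

where $(u',v')$ are the second-view latents of the same samples. Every result below holds for each of the two indices.

**Definition 1 (Hubness).** Set $\operatorname{Hub}(X)=\mathbb E_v\big[(\mathbb E_uF(u,v))^2\big]$. We call $X$ *hub-free* if $\operatorname{Hub}(X)=0$.

For TSI, hubness is the expected Kendall correlation between the rankings made by two independent anchors. It can be estimated from one representation alone. An embedding that is uniform on a sphere, the uniformity target of contrastive learning (Wang and Isola, 2020), is hub-free for both indices. So is any embedding whose law is symmetric about the origin, under inner-product or cosine similarity.

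### 4.2 The Noise Ceiling

Put
$$S^\star=\frac12+\frac1\pi\arcsin\rho^2 .$$

**Proposition 1 (Ceiling).** $S\le S^\star+\frac14\big(\operatorname{Hub}(X)+\operatorname{Hub}(Y)\big)$.

For example, a hub-free score of $0.57$ requires $\rho>0.46$ in this model. Theorem 2 shows that $S^\star$ cannot be replaced by a smaller function of $\rho$. We measure distance from optimality by the **gap**

$$\Delta=S^\star-S+\operatorname{Hub}(X)+\operatorname{Hub}(Y)\ \ge 0 .$$

For hub-free pairs this is simply $S^\star-S$.

### 4.3 Rigidity

**Theorem 1 (A Small Gap Forces a Shared Bilinear Similarity).** *For any representations as in Section 3, there is a matrix $M\in\mathbb R^{n\times n}$ with $\|M\|_F=1$ such that*

$$\mathbb P(F\ne\operatorname{sign}Q_M)+\mathbb P(G\ne\operatorname{sign}Q_M)\lesssim\sqrt\Delta,\qquad \operatorname{tr}\big[(M^\top M)^2\big]+\sigma(M)\lesssim\Delta .$$

Appendix B proves this theorem and Proposition 1. Each representation, however nonlinear, must answer almost all comparisons by applying the same matrix to its own latents. That matrix has rank at least $c/\Delta$ and concentrates on the most strongly shared directions. The score itself need not be large. When $\rho=\frac12$, the theorem concerns scores near $0.58$.

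### 4.4 The Width Law

We say that $X$ has *width $d$* if it takes values in $\mathbb R^d$ and $d_X$ is Euclidean distance, negative inner product or negative cosine similarity. Define

$$\omega_d=\min_{1\le k\le\min(d,n)}\Big(\frac1k+\rho-\rho_k\Big).$$

**Theorem 2 (Optimal Gap at a Given Width).** *In the setting of Section 3, let $d\ge2$. If $X$ has width $d$, then $\Delta\ge c\,\omega_d$ for every $Y$. Conversely, there are hub-free $X,Y$ of width $d$ with $\Delta\le C\omega_d$.*

The proof is in Appendices C and D.4. If $\rho_1=\dots=\rho_d$, the best hub-free score is $S^\star-\Theta(1/d)$. If the spectrum decays, extra width stops improving the order of the gap once $1/k$ falls below $\rho-\rho_k$. When the minimizing $k$ is at least $2$, the optimal order is reached by keeping the top $k$ canonical variables and normalizing. No hub-free nonlinear encoder of width $d$ improves on this gap by more than a constant factor.

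### 4.5 Equivalence with Procrustes Alignment

For unit-norm embeddings, pad the narrower one with zeros and set

$$\operatorname{Proc}(X,Y)=\max_{O\text{ orthogonal}}\mathbb E\langle X,OY\rangle .$$

For centered embeddings this is at most $\rho$.

**Theorem 3 (Ordinal and Procrustes Gaps Are Equivalent).** *In the setting of Section 3, let $X$ and $Y$ be uniformly distributed on the unit spheres of $\mathbb R^d$ and $\mathbb R^{d'}$, with $d,d'\ge2$ and Euclidean distances. Then*

$$S^\star-\mathrm{TSI}\ \asymp\ S^\star-\mathrm{QSI}\ \asymp\ \rho-\operatorname{Proc}(X,Y).$$

*Moreover, there are matrices $W,W'$ and an orthogonal $O$ such that*

$$\mathbb E|f(Z)-WZ|^2+\mathbb E|g(Z)-W'Z|^2+\mathbb E|f(Z)-Og(Z)|^2+\Big(1-\frac{\min(d,d')}{\max(d,d')}\Big)\lesssim S^\star-S .$$

The proof is in Appendix D. For such embeddings, a near-optimal ordinal score certifies that both encoders are nearly linear in the latents. It also certifies that they are nearly the same map up to an orthogonal transformation, and that their widths nearly match.

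## 5 Illustrative Examples

In this section all $\rho_j$ equal $\rho$.

### 5.1 Hubs Beat the Ceiling

Let $f(z)=g(z)$ be the exponential of the first coordinate of $z$, with dissimilarity $-x\tilde x$. Every comparison is the sign of a linear form in the latents, so $S=\frac12+\frac1\pi\arcsin\rho>S^\star$. By Borell's inequality, this is the largest score of any pair without ties. Yet these encoders keep only one number, and all anchors produce the same ranking. The hubness term therefore cannot be dropped.

### 5.2 Bilinear Comparisons Without a Linear Encoder

Let $f(z)=g(z)=(z/|z|)^{\otimes3}$ with $n\ge2$. Cubing inner products preserves every comparison, so $\Delta\lesssim1/n$, as for $z/|z|$. The best linear approximation to $f$ has squared norm

$$\mathbb E\big[\langle f(Z_1),f(Z_2)\rangle\langle Z_1,Z_2\rangle\big]\le\frac3{n+2}.$$

Hence linearity of the encoder needs more than hub-freeness, although Theorem 1 still applies.

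### 5.3 The Square Root Is Optimal

Let $n=2d$, and choose $d\times n$ matrices $U,U'$ with orthonormal rows and $UU'^\top=(\cos\theta)I$, where $\theta$ is small and $d\ge\theta^{-2}$. Put $f(z)=Uz/|Uz|$ and $g(z)=U'z/|U'z|$. As in Appendix D.4, $\operatorname{Proc}\ge\rho\cos\theta-2/d$, so Theorem 3 gives $\Delta\lesssim\theta^2$.

Proposition 1, applied to the views $Uz$ and $U'z$, gives $\mathbb P(F(u,v)\ne G(u,v))\ge\frac1\pi\arccos(\cos^2\theta)\ge\theta/\pi$. No single rule can match both $F$ and $G$ with error $o(\sqrt\Delta)$.

## 6 Conclusion

For Gaussian views, hub-free TSI and QSI have a sharp ceiling, and approaching it forces a shared bilinear similarity. The order of the smallest gap is set by the width and the canonical spectrum. For embeddings uniform on spheres, the gap is equivalent to the Procrustes gap.

These results concern population scores in a Gaussian latent model, and computing the gap requires $\rho$. The constants are not optimized. The rigidity constants must degenerate as $\rho\to1$, since without noise any encoder aligns perfectly with itself. We make no claim that trained models are near the ceiling.

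## References

- Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli* 23.
- Balestriero, R. and LeCun, Y. (2026). Platonic reasoning: Open-world multimodal reasoning without training on paired data. arXiv:2611.41696.
- Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.
- Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201.
- Gröger, F., Wen, S. and Brbić, M. (2026). Revisiting the Platonic representation hypothesis: An Aristotelian view. arXiv:2602.14486.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
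- Heilman, S. (2021). A variational proof of robust Gaussian noise stability. arXiv:2108.04950.
- Huh, M., Cheung, B., Wang, T. and Isola, P. (2024). The Platonic representation hypothesis. *ICML*.
- Khot, S. and Moshkovitz, D. (2013). NP-hardness of approximately solving linear equations over reals. *SIAM J. Comput.* 42.
- Kleindessner, M. and von Luxburg, U. (2014). Uniqueness of ordinal embedding. *COLT*.
- Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44.
- Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17.
- Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR* 11.
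- Schnaus, D., Dagès, T., Cremers, D., Wang, X. and Isola, P. (2026). Shared geometry as a Rosetta stone: Cross-modal alignment without paired data. arXiv:2610.09411.
- Shi, D., Han, A., Li, X., Thompson, L. and Hernández-Lobato, J. M. (2026). From Plato to Aristotle: Toward a general theory of representation hypotheses. arXiv:2610.20286.
- Soares, D., Gawade, P., Dittadi, A. and Szczurek, E. (2026). Scalable and interpretable representation alignment with ordinal similarity. *ICML*; arXiv:2606.16379.
- Wang, T. and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

# Appendix

The proofs appear in the following order.

- **Appendix A:** stability estimates for a single sign function.
- **Appendix B:** Proposition 1 and Theorem 1.
- **Appendix C:** the lower bound of Theorem 2.
- **Appendix D:** Theorem 3, then the upper bound of Theorem 2.

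## A Gaussian Stability

Let $P_r$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $k$ by $r^k$. Let $T$ be conditional expectation from one view to the other, on any number of latent blocks. It multiplies the Hermite polynomial of multi-index $(k_j)$ by $\prod_j\rho_j^{k_j}$. These operators are self-adjoint, they commute, and $0\le T\le P_\rho$.

Write $s_r=\frac2\pi\arcsin r$ and $s=s_{\rho^2}=2S^\star-1$. For a unit vector $w$, let $H_w=\operatorname{sign}\langle w,\cdot\rangle$. With $\Phi$ the standard normal distribution function,

$$\langle H_w,P_rH_w\rangle=s_r,\qquad P_\rho H_w=h(\langle w,\cdot\rangle),\qquad h(t)=2\Phi\big(\rho t/\sqrt{1-\rho^2}\big)-1 .$$

Also, $\mathbb P(H_w\ne H_{w'})=\angle(w,w')/\pi$.

**Borell's inequality.** Let $F,G$ be $\pm1$-valued. Let $H,H'$ be the sign functions of nested halfspaces with the same respective means. Then $\langle G,P_rF\rangle\le\langle H',P_rH\rangle$ for $0\le r<1$.

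Taking $\{G=1\}=\{P_rF>t\}$ gives $\mathbb E(P_rF-t)_+\le\mathbb E(P_rH-t)_+$ for every $t$. Since the means agree,

$$\mathbb E\Psi(P_rF)\le\mathbb E\Psi(P_rH)\quad\text{for every continuous convex }\Psi\text{ on }[-1,1].\tag{1}$$

In particular $\langle F,P_rF\rangle\le\Lambda_r(m)$, where $m=\mathbb EF$ and $\Lambda_r(m)=\langle H,P_rH\rangle$.

Put $t=\Phi^{-1}(\frac{1+m}2)$ and $\kappa_r=\sqrt{(1-r)/(1+r)}$. Differentiating the bivariate normal distribution function gives

$$\Lambda_r'(m)=4\Phi(\kappa_rt)-2,\qquad\Lambda_r''(m)=2\kappa_re^{(1-\kappa_r^2)t^2/2}.$$

So $\Lambda_r$ is even, $\Lambda_r''\ge2\kappa_r$, and $\Lambda_r''$ is nondecreasing in $|m|$. Hence $(\Lambda_r(m)-s_r)/m^2$ is nondecreasing in $|m|$. As $\Lambda_r(1)=1$,

$$s_r\le\Lambda_r(m)\le s_r+m^2.\tag{2}$$

We measure the distance from $F$ to $H_w$ by

$$\mu(F,w)=\mathbb E\big[\min(|\langle w,v\rangle|,1)\,\mathbf 1\{F(v)\ne H_w(v)\}\big].$$

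We will also use the following identity. For a unit vector $a$, a nonzero vector $a_0$ and a standard Gaussian $v$,

$$\mathbb E\big[|\langle a_0,v\rangle|\,\mathbf 1\{\langle a_0,v\rangle\langle a,v\rangle<0\}\big]=\frac{|a_0|-\langle a_0,a\rangle}{\sqrt{2\pi}}\le|a-a_0|^2.\tag{3}$$

To see the equality, write the left side as $\frac12\mathbb E[\langle a_0,v\rangle(\operatorname{sign}\langle a_0,v\rangle-\operatorname{sign}\langle a,v\rangle)]$.

**Lemma 1 (Errors Near a Hyperplane).** *Let $F$ be $\pm1$-valued, $D=\{F\ne H_w\}$ and $\mu=\mu(F,w)$.*

*(a) $\mathbb P(D)\le2\sqrt\mu$. If $|\varphi|\le2\cdot\mathbf 1_D$ and $0\le r<1$, then $\|P_r\varphi\|^2\le C_r\mu$.*

*(b) For every unit vector $w'$, $\mu(F,w')\lesssim\mu+|w-w'|^2$.*

*Proof.* (a) Write $\ell=\langle w,v\rangle$. For $0<t\le1$, splitting at $|\ell|=t$ gives $\mathbb P(D)\le t+\mu/t$. Take $t=\sqrt\mu$.

The operator $P_r$ is noise along $w$ followed by a contraction. It therefore suffices to prove the second claim on each line parallel to $w$ and then average. In one dimension, $\|\varphi\mathbf 1_{|\ell|>1}\|^2\le4\mu$. The Mehler kernel of $P_r$, with one argument fixed in $[-1,1]$, has $L^2$ norm at most $C_r$. Minkowski's inequality gives $\|P_r(\varphi\mathbf 1_{|\ell|\le1})\|\le2C_r\mathbb P(D)\le4C_r\sqrt\mu$.

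(b) Let $\ell'=\langle w',v\rangle$ and $\delta=|w-w'|>0$. Almost everywhere,

$$\min(|\ell'|,1)\mathbf 1\{F\ne H_{w'}\}\le|\ell'|\mathbf 1\{\ell\ell'<0\}+\min(|\ell|,1)\mathbf 1_D+|\ell-\ell'|\mathbf 1_D .$$

By (3), the first two terms have total expectation at most $\delta^2+\mu$. For the third, $|\ell-\ell'|\le p:=\delta+(\ell-\ell')^2/\delta$. This is a polynomial of degree two with $\|p\|\le3\delta$. By (a),

$$\mathbb E[p\mathbf 1_D]\le4\|p\|\,\|P_{1/2}\mathbf 1_D\|\lesssim\delta\sqrt\mu\le\delta^2+\mu.\qquad\square$$

**Lemma 2 (Two-Sided Stability).** *Let $F$ be $\pm1$-valued, with $m=\mathbb EF$ and $b=\mathbb E[F(v)v]$.*

*(a) $\|TF\|^2\le s+m^2$. If $w$ is a unit vector with $b=|b|w$, then*

$$\mu(F,w)+\sigma(w)\lesssim s+2m^2-\|TF\|^2,\qquad\big|\sqrt{\pi/2}\,b-w\big|^2\lesssim\mu(F,w).$$

*(b) For every unit vector $w$, both $s-\|TF\|^2$ and $\|TF-h(\langle w,\cdot\rangle)\|^2$ are at most $C(\mu(F,w)+\sigma(w))$.*

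*Proof.* Write $H=H_w$ and $\varphi=F-H$, and keep $\ell,D,\mu$ as above.

(a) The first claim follows from $\|TF\|^2\le\langle F,P_{\rho^2}F\rangle$ and (2).

Put $e=\sqrt{2/\pi}-|b|=2\mathbb E[|\ell|\mathbf 1_D]$. Since $\mathbb P(D\cap\{|\ell|>1\})\le\mu$, Hölder's inequality gives

$$2\mu\le e\le C\mu^{3/4}.\tag{4}$$

This proves the last claim. We prove the remaining one in three steps.

*Small correlation.* The constants in this step are absolute. Let $r\le\frac14$ and $\delta_r=s_r+m^2-\langle F,P_rF\rangle$. On $D$ we have $\varphi=-2H$. The function $P_rH$ has the sign of $H$ and magnitude at least $cr\min(|\ell|,1)$. Hence $\langle\varphi,P_rH\rangle\le-cr\mu$.

The mean of $\varphi$ is $m$ and its linear part is $-e\ell$. Its Hermite expansion gives

$$\langle\varphi,P_r\varphi\rangle\le m^2+re^2+16r^2\|P_{1/2}\varphi\|^2 .$$

Expanding $F=H+\varphi$, and using (4) and Lemma 1, we obtain

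$$\delta_r\ge r\mu\,(c-C\sqrt\mu-Cr).$$

We also have $\langle F,P_rF\rangle\le m^2+r|b|^2+r^2$ and $s_r\ge2r/\pi$. With (4), these give $\delta_r\ge r(\mu-r)$. Use the first bound when $\mu$ is below a small absolute constant, and the second otherwise. There is then an absolute $r_1>0$ such that $\delta_r\ge cr\mu$ for all $r\le r_1$.

*Passing to correlation $\rho^2$.* Fix $r=\min(r_1,\rho^2/2)$ and write $\rho^2=r+(1-r)r'$. Two $\rho^2$-correlated Gaussians can be written as $\sqrt r\,\zeta+\sqrt{1-r}\,\zeta_i$ for $i=1,2$, where $\zeta_1,\zeta_2$ are $r'$-correlated and independent of $\zeta$. Borell's inequality, conditional on $\zeta$, gives

$$\langle F,P_{\rho^2}F\rangle\le\mathbb E\Lambda_{r'}(P_{\sqrt r}F),$$

with equality for halfspaces. Apply (1) to the convex function $\Lambda_{r'}(x)-\kappa_{r'}x^2$, and then use (2):

$$\langle F,P_{\rho^2}F\rangle\le\Lambda_{\rho^2}(m)-\kappa_{r'}\big(\Lambda_r(m)-\langle F,P_rF\rangle\big)\le s+2m^2-\kappa_{r'}\delta_r\le s+2m^2-c\mu .$$

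*Unequal correlations.* Comparing the linear Hermite terms gives $\|TF\|^2\le\|P_\rho F\|^2-\rho|b|^2\sigma(w)$. If $|b|\ge\frac12$, this supplies the term $\sigma(w)$. Otherwise (4) gives $\mu\ge c\ge c\,\sigma(w)$.

(b) We have $\|TH\|^2=\frac2\pi\arcsin\big(\sum_j\rho_j^2w_j^2\big)\ge s-C\sigma(w)$. Comparing eigenvalues and using Lemma 1,

$$\|(P_\rho-T)H\|^2\le\|P_\rho H\|^2-\|TH\|^2\lesssim\sigma(w),\qquad\|T\varphi\|^2\le\|P_\rho\varphi\|^2\lesssim\mu .$$

These bound $\|TF-P_\rho H\|^2$. Next, $|P_{\rho^2}H|\lesssim\min(|\ell|,1)$, so

$$\langle T\varphi,TH\rangle=\langle\varphi,P_{\rho^2}H\rangle-\langle(P_\rho+T)\varphi,(P_\rho-T)H\rangle\ge-C\mu-C\sqrt{\mu\,\sigma(w)} .$$

Conclude with $\|TF\|^2\ge\|TH\|^2+2\langle T\varphi,TH\rangle$. $\square$

## B Ceiling and Rigidity

### B.1 Splitting the Noise

Let $T_u$ and $T_v$ apply $T$ to the anchors and to the candidates, respectively. Then

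$$2S-1=\langle F,T_uT_vG\rangle=\langle T_vF,T_uG\rangle,$$

and therefore

$$4(S^\star-S)=\big(s-\|T_vF\|^2\big)+\big(s-\|T_uG\|^2\big)+\|T_vF-T_uG\|^2.\tag{5}$$

We have $\mathbb E_u(\mathbb E_vF)^2\le\operatorname{Hub}(X)$. For TSI the left side vanishes, because swapping the candidates reverses $F$. For QSI equality holds, because the symmetry of $d_X$ gives $F(u,v)=F(v,u)$.

Apply Lemma 2(a) to the sections $F(u,\cdot)$ and $G(\cdot,v)$. This gives $\|T_vF\|^2\le s+\operatorname{Hub}(X)$ and $\|T_uG\|^2\le s+\operatorname{Hub}(Y)$. With (5), this **proves Proposition 1**.

It also writes $4\Delta$ as a sum of four nonnegative terms:

$$\begin{aligned}4\Delta={}&\big[s+2\operatorname{Hub}(X)-\|T_vF\|^2\big]+\big[s+2\operatorname{Hub}(Y)-\|T_uG\|^2\big]\\&+\|T_vF-T_uG\|^2+2\big[\operatorname{Hub}(X)+\operatorname{Hub}(Y)\big].\end{aligned}\tag{6}$$

Let $\beta(u)=\sqrt{\pi/2}\,\mathbb E_v[F(u,v)v]$, so that $|\beta(u)|\le1$. Let $w(u)$ be its direction, and let $w'(v)$ be the direction of $\mathbb E_u[G(u,v)u]$. Where either vector vanishes, use a fixed unit vector. Define

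$$L=\langle w(u),v\rangle,\qquad L'=\langle w'(v),u\rangle,\qquad\mu_u=\mu(F(u,\cdot),w(u)).$$

Lemma 2(a) and (6) give

$$\mathbb E\mu_u+\mathbb E\sigma(w(u))+\mathbb E|\beta(u)-w(u)|^2\lesssim\Delta,\tag{7}$$

and the analogous bounds for $G$ and $w'$. By Lemma 2(b), $T_vF$ is within $C\sqrt\Delta$ of $h(L)$, and $T_uG$ is within $C\sqrt\Delta$ of $h(L')$. The third term of (6) now gives

$$\|h(L)-h(L')\|^2\lesssim\Delta.\tag{8}$$

### B.2 A Linearity Test

The function $h$ is flat at infinity, so (8) cannot simply be inverted. Instead we use that $L'$ is linear in $u$.

Take independent $u_1,u_2$, and put

$$u_3=\frac{u_1+u_2}{\sqrt2},\qquad\delta=w(u_3)-\frac{w(u_1)+w(u_2)}{\sqrt2}.$$

Then $|\delta|\le3$. Given $u_1,u_2$, with probability at least $\frac12$ over $v$ we have both $|\langle\delta,v\rangle|\ge|\delta|/2$ and $|L(u_i,v)|\le3$ for all $i$. By linearity of $L'$,

$$\langle\delta,v\rangle=(L-L')(u_3,v)-\frac{(L-L')(u_1,v)+(L-L')(u_2,v)}{\sqrt2}.$$

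On that event, some $i$ therefore has $|(L-L')(u_i,v)|\ge|\delta|/5$. The function $h$ is increasing with $h'\ge c$ on $[-4,4]$, so $|h(L)-h(L')|\ge c|\delta|$ at $(u_i,v)$. Each $(u_i,v)$ is standard Gaussian. Hence (8) gives $\mathbb E|\delta|^2\lesssim\Delta$.

If $w^{(k)}$ is the degree-$k$ Hermite component of $w$, then

$$\mathbb E|\delta|^2=(\sqrt2-1)^2|w^{(0)}|^2+\sum_{k\ge2}\big(2-2^{(3-k)/2}\big)\|w^{(k)}\|^2\ge\tfrac16\|w-w^{(1)}\|^2 .$$

Let $\mathcal B$ be the orthogonal projection onto forms bilinear in $(u,v)$. We have shown $\|L-\mathcal BL\|^2\lesssim\Delta$. Exchanging $u$ and $v$ gives $\|L'-\mathcal BL'\|^2\lesssim\Delta$.

Since $|w|=|w'|=1$, we have $\mathcal Bh(L)=c_h\mathcal BL$ and $\mathcal Bh(L')=c_h\mathcal BL'$, where $c_h=\rho\sqrt{2/\pi}$ is the first Hermite coefficient of $h$. Applying $\mathcal B$ in (8) shows that $L,L',\mathcal BL,\mathcal BL'$ are all within $C\sqrt\Delta$ of one another.

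### B.3 Identifying the Matrix

Define $M_X=\sqrt\pi\,\mathbb E[Fz_1z_2^\top]$ and $M_Y=\sqrt\pi\,\mathbb E[Gz_1z_2^\top]$.

For TSI, antisymmetry in the candidates gives $\sqrt{\pi/2}\,\mathcal BF=Q_{M_X}$.

For QSI, swapping the two pairs reverses $F$. So the $(z_1,z_2)$ and $(z_3,z_4)$ blocks of $\sqrt{\pi/2}\,\mathcal BF$ form $Q_{M_X}$. The other two blocks are small. Indeed, symmetry of $d_X$ gives $\mathbb E[Fz_1z_4^\top]=\mathbb E[Fz_2z_4^\top]$ and $\mathbb E[Fz_3z_2^\top]=\mathbb E[Fz_4z_2^\top]$. These are Hermite coefficients of $\mathbb E_uF$, so each has squared Frobenius norm at most $\operatorname{Hub}(X)\lesssim\Delta$.

In both cases $\sqrt{\pi/2}\,\mathcal BF=\mathcal B\langle\beta(u),v\rangle$. This has norm at most $1$, so $\|M_X\|_F\le1$. By (7), it lies within $C\sqrt\Delta$ of $\mathcal BL$. The same reasoning applies to $G$. Thus $Q_{M_X}$ and $Q_{M_Y}$ are both within $C\sqrt\Delta$ of $L$ and $L'$.

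Let $M=M_X/\|M_X\|_F$, or any matrix of norm one if $M_X=0$. As $\|L\|=1$,

$$\|L-Q_M\|^2+\|L'-Q_M\|^2+\|M-M_X\|_F^2+\|M-M_Y\|_F^2\lesssim\Delta.\tag{9}$$

Write $Q_M=\langle\xi(u),v\rangle$. The vector $\xi(u)$ is centered Gaussian, with covariance $\Sigma$ of trace one. By (9), $\mathbb E|w-\xi|^2\lesssim\Delta$. Lemma 1(a) and the bound $\angle(w,\xi)\le\pi|w-\xi|$ give

$$\mathbb P(F\ne\operatorname{sign}Q_M)\le2\,\mathbb E\sqrt{\mu_u}+\mathbb E|w-\xi|\lesssim\sqrt\Delta .$$

The bound for $G$ follows in the same way, conditioning on $v$. Also,

$$\sigma(M)=\mathbb E\sigma(\xi)\le2\,\mathbb E\sigma(w)+2\,\mathbb E|w-\xi|^2\lesssim\Delta.$$

Finally, consider the quadratic polynomial $p=|\xi|^2-1$. Since $|w|=1$, Cauchy–Schwarz gives $\mathbb E|p|\le2(\mathbb E|\xi-w|^2)^{1/2}\lesssim\sqrt\Delta$. Gaussian hypercontractivity gives $\|p\|_4\le3\|p\|_2$, and Hölder's inequality then gives $\|p\|_2\le9\|p\|_1$. As $\|p\|_2^2=2\operatorname{tr}\Sigma^2$,

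$$\operatorname{tr}\Sigma^2\lesssim\Delta.\tag{10}$$

The left side equals $\operatorname{tr}[(M^\top M)^2]$ for TSI and half of it for QSI. This **proves Theorem 1**. $\square$

## C Lower Bound in the Width Law

We first show that $\Delta\ge c/d$.

Each section $F(u,\cdot)$ is the sign of a function from one linear space of dimension at most $2d+3$. This space is spanned by the constant, the coordinates of the two candidate embeddings (normalized in the cosine case), and their squared norms. The sections therefore form a class of VC dimension $V\le2d+3$.

By Haussler (1995), an $\varepsilon$-separated subfamily of such a class, under the distance given by probability of disagreement, has at most $e(V+1)(2e/\varepsilon)^V$ members. Bessel's inequality gives

$$|\beta(u)-\beta(\tilde u)|^2\le2\pi\,\mathbb P_v\big(F(u,v)\ne F(\tilde u,v)\big).$$

So there are at most $e^{Cd}$ points $y_j$ in the unit ball such that almost every $\beta(u)$ is within $\frac18$ of one of them.

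Let $K$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\lambda=2\operatorname{tr}\Sigma^2$. The remaining eigenvalues sum to at most $\operatorname{tr}\Sigma^2/\lambda=\frac12$. Each $\langle y_j,K\xi\rangle$ is a centered Gaussian of variance at most $\lambda$, and $\mathbb E|\beta-\xi|^2\lesssim\Delta$. Hence

$$\tfrac12\le\mathbb E\langle\xi,K\xi\rangle\le\mathbb E\max_j\langle y_j,K\xi\rangle+\tfrac18+C\sqrt\Delta\le C\sqrt{\lambda d}+\tfrac18+C\sqrt\Delta .$$

By (10), $\lambda\lesssim\Delta$. It follows that $1/d\lesssim\Delta$.

Now put $p_j=(M^\top M)_{jj}$, so that $\sum_jp_j=1$. Theorem 1 gives $\sum_jp_j^2\lesssim\Delta$ and $\sum_j(\rho-\rho_j)p_j\lesssim\Delta$. Let $k$ be the least index with $p_1+\dots+p_k\ge\frac12$.

Cauchy–Schwarz gives $1/k\le4\sum_jp_j^2\lesssim\Delta$. Since $\sum_{j\ge k}p_j\ge\frac12$, we also have $\rho-\rho_k\lesssim\Delta$. The index $\min(k,d)$ therefore shows that $\omega_d\lesssim\Delta$. $\square$

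## D Embeddings Uniform on Spheres

Here both representations are hub-free, so $\Delta=S^\star-S$. Adding unused latent coordinates with $\rho_j=0$, we may assume $n\ge\max(d,d')$.

Let $W=\mathbb E[f(Z)Z^\top]$ and

$$\nu=\mathbb E|f(Z)-WZ|^2=1-\|W\|_F^2.$$

We have $WW^\top\preceq\mathbb E[XX^\top]=I/d$. Write $W=AU/\sqrt d$, where $U$ has orthonormal rows and $A$ is symmetric with eigenvalues $t_j\in[0,1]$. Put $\Pi=U^\top U/\sqrt d$. Since $\nu=\frac1d\sum_j(1-t_j^2)$,

$$\mathbb E\big|f(Z)-UZ/\sqrt d\big|^2\le2\nu,\qquad\|\sqrt d\,W^\top W-\Pi\|_F^2\le\nu.\tag{11}$$

As $|f|=1$, we also get $2\nu\ge\mathbb E(1-|UZ|/\sqrt d)^2\ge c/d$.

Define $W',\nu',U',\Pi'$ from $g$ in the same way, and set

$$\mathcal E=\nu+\nu'+\sigma(\Pi)+\sigma(\Pi')+\|\Pi-\Pi'\|_F^2 .$$

We prove that $\rho-\operatorname{Proc}\asymp\mathcal E\asymp\Delta$.

### D.1 The Procrustes Gap

On mean-zero functions, $0\le T\le\rho I$. So $\mathcal D(f)=\langle f,(\rho I-T)f\rangle$ is the square of a seminorm bounded by $\|f\|$. For orthogonal $O$ and $\varphi=f-Og$,

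$$2\big(\rho-\mathbb E\langle X,OY\rangle\big)=\mathcal D(f)+\mathcal D(g)+\langle\varphi,T\varphi\rangle .$$

Moreover, $\rho\|\varphi\|^2=\mathcal D(\varphi)+\langle\varphi,T\varphi\rangle$ and $\mathcal D(\varphi)\le2\mathcal D(f)+2\mathcal D(g)$. Therefore

$$\rho-\operatorname{Proc}\asymp\mathcal D(f)+\mathcal D(g)+\min_O\|f-Og\|^2.\tag{12}$$

The Hermite expansion gives $\mathcal D(f)\ge\rho(1-\rho)\nu$, and $\mathcal D(Uz/\sqrt d)=\sigma(\Pi)$. With (11), this yields $\mathcal D(f)\asymp\nu+\sigma(\Pi)$. The same holds for $g$.

Let $c_j\in[0,1]$ be the $\min(d,d')$ singular values of $UU'^\top$. Then

$$\min_O\Big\|\frac U{\sqrt d}-\frac{OU'}{\sqrt{d'}}\Big\|_F^2=2-\frac{2\sum_jc_j}{\sqrt{dd'}},\qquad\|\Pi-\Pi'\|_F^2=2-\frac{2\sum_jc_j^2}{\sqrt{dd'}} .$$

These are within a factor of two of each other, because $1-c_j\le1-c_j^2\le2(1-c_j)$ and $\min(d,d')\le\sqrt{dd'}$. By (11) and (12), $\rho-\operatorname{Proc}\asymp\mathcal E$.

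The second formula also gives $\|\Pi-\Pi'\|_F^2\ge1-\min(d,d')/\max(d,d')$. So every assertion of Theorem 3 follows once we show $\mathcal E\asymp\Delta$.

### D.2 The Ordinal Gap Controls $\mathcal E$

Both $\mathcal E$ and $\Delta$ are bounded above by constants. Both are at least $c/\min(d,d')$, by the bound on $\nu$ above and by Appendix C. We may therefore assume $d,d'\ge6$ here and in D.3.

Write $F=\operatorname{sign}\langle a(u),x(v)\rangle$, where

$$\begin{aligned}\text{TSI:}\quad&a=(f(z_1),-f(z_1))/\sqrt2,&&x=\sqrt d\,(f(z_2),f(z_3)),\\ \text{QSI:}\quad&a=(f(z_1),-f(z_3))/\sqrt2,&&x=\sqrt d\,(f(z_2),f(z_4)).\end{aligned}$$

By Diaconis and Freedman (1987), two coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within $10/(d-5)$ of a standard Gaussian pair in total variation. Applying this to each of the two independent blocks of $x$ gives:

> **(TV)** For any fixed $a,\tilde a\in\mathbb R^{2d}$, replacing $x(v)$ by a standard Gaussian vector changes the law of $(\langle a,x\rangle,\langle\tilde a,x\rangle)$ by $O(1/d)$ in total variation.

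**Step 1: the encoder is nearly linear.** Let $\tilde u$ be a copy of $u$ with correlation $\rho^2$ in every coordinate. Put $\theta=\angle(a(u),a(\tilde u))$ and $\theta_0=\arccos\rho^2$. We compute one probability in two ways, first by (TV) and then by Lemma 1(a):

$$\mathbb P_v\big(F(u,v)\ne F(\tilde u,v)\big)=\frac\theta\pi+O\Big(\frac1d\Big)=\frac{\angle(w(u),w(\tilde u))}\pi+O\big(\sqrt{\mu_u}+\sqrt{\mu_{\tilde u}}\big).\tag{13}$$

The variable $\langle\xi(u),\xi(\tilde u)\rangle$ has mean $\rho^2$ and variance $(1+\rho^4)\operatorname{tr}\Sigma^2\lesssim\Delta$. Outside an event of probability $O(\Delta)$ we have $|\xi(u)|\le2$. There,

$$\big|\langle w(u),w(\tilde u)\rangle-\langle\xi(u),\xi(\tilde u)\rangle\big|\le|w(u)-\xi(u)|+2|w(\tilde u)-\xi(\tilde u)| .$$

Since $\langle w(u),w(\tilde u)\rangle$ is bounded, $\mathbb E(\langle w(u),w(\tilde u)\rangle-\rho^2)^2\lesssim\Delta$. By (13), (7) and $1/d\lesssim\Delta$, we get $\mathbb E(\cos\theta-\cos\theta_0)^2\lesssim\Delta$. As $\theta_0$ is interior to $[0,\pi]$, it follows that

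$$\mathbb E(\theta-\theta_0)^2\lesssim\Delta.$$

We also need a bound of order $\Delta$ on the mean of $\theta-\theta_0$. Equation (6), with $X$ and $Y$ exchanged, gives $\|T_uF\|^2\ge s-4\Delta$. Hence, by (13) and $0\le T\le P_\rho$,

$$1-\frac{2\,\mathbb E\theta}\pi+O\Big(\frac1d\Big)=\mathbb E[F(u,v)F(\tilde u,v)]\ge\|T_uF\|^2\ge1-\frac{2\theta_0}\pi-4\Delta .$$

So $\mathbb E\theta\le\theta_0+C\Delta$. Taylor's inequality now gives

$$\mathbb E\cos\theta\ge\cos\theta_0-\sin\theta_0\,\mathbb E(\theta-\theta_0)-\tfrac12\mathbb E(\theta-\theta_0)^2\ge\rho^2-C\Delta .$$

On the other hand, $f$ has mean zero, so

$$\mathbb E\cos\theta=\langle f,P_{\rho^2}f\rangle\le\rho^2(1-\nu)+\rho^4\nu.$$

Thus $\nu\lesssim\Delta$. Exchanging $X$ and $Y$ gives $\nu'\lesssim\Delta$.

**Step 2: both encoders read nearly the same subspace.** Let $\tau,\tau'$ be independent copies of $\langle X_1,X_2\rangle$. For both indices,

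$$\mathbb E[F\mid z_1,z_2]=\psi(\langle x_1,x_2\rangle),\qquad\psi(t)=\mathbb E\operatorname{sign}(t-\tau).$$

The function $\psi$ is odd and bounded by $1$. Its expansion in spherical harmonics therefore has the form

$$\psi(\langle x_1,x_2\rangle)=\lambda_1d\,\langle x_1,x_2\rangle+N(x_1,x_2),\qquad\lambda_1=\mathbb E[\tau\psi(\tau)],$$

where $N$ contains only degrees at least $3$. Each nonzero eigenvalue of $N$ has multiplicity at least $d(d+4)(d-1)/6\ge d^3/6$, and its Hilbert–Schmidt norm is at most $1$. So $\|N\|_{\rm op}\le\sqrt6\,d^{-3/2}$.

By rotation invariance,

$$\lambda_1=\tfrac12\mathbb E|\tau-\tau'|=\tfrac12\mathbb E|\langle X_1,X_2-X_3\rangle|=\tfrac12\,\mathbb E|\tau|\cdot\mathbb E\sqrt{2-2\tau}.$$

Polar decomposition of a Gaussian vector gives $\mathbb E|\tau|\ge\sqrt{2/(\pi d)}$. Also, $\sqrt{1-\tau}\ge1-\tau/2-\tau^2/2$ on $[-1,1]$. Hence $\sqrt{\pi d}\,\lambda_1\ge1-\frac1{2d}$.

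Using $\|WW^\top\|_F^2\ge(1-\nu)^2/d$, we obtain

$$\begin{aligned}\langle M_X,\sqrt d\,W^\top W\rangle&=\sqrt{\pi d}\;\mathbb E\big[\psi(\langle x_1,x_2\rangle)\langle Wz_1,Wz_2\rangle\big]\\&\ge\sqrt{\pi d}\,\big(\lambda_1d\,\|WW^\top\|_F^2-\|N\|_{\rm op}\|W\|_F^2\big)\\&\ge\big(1-\tfrac1{2d}\big)(1-\nu)^2-C/d\ \ge\ 1-C\Delta .\end{aligned}$$

Both matrices have Frobenius norm at most $1$, so their squared distance is $O(\Delta)$. By (11), $\|M_X-\Pi\|_F^2\lesssim\Delta$. Likewise $\|M_Y-\Pi'\|_F^2\lesssim\Delta$.

By (9), both $\Pi$ and $\Pi'$ are within $C\sqrt\Delta$ of $M$, and $\sigma(M)\lesssim\Delta$. Thus $\mathcal E\lesssim\Delta$.

### D.3 $\mathcal E$ Controls the Ordinal Gap

Let $a_0(u)$ and $x_0(v)$ be obtained from $a$ and $x$ by replacing $f(z)$ with $Uz/\sqrt d$. Then $\langle a_0,x_0\rangle=Q_\Pi$. By (11),

$$\mathbb E|a-a_0|^2\le2\nu,\qquad\mathbb E|x-x_0|^2\le4d\nu .$$

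We replace the anchors first and the candidates second.

Put $J=\langle a_0(u),x(v)\rangle$. Condition on $u$ and apply (TV) and (3):

$$\mathbb E\big[\min(|J|,1)\mathbf 1\{F\ne\operatorname{sign}J\}\big]\le\mathbb E|a-a_0|^2+C/d\lesssim\mathcal E.\tag{14}$$

Write $J=\langle j(v),u\rangle$ and $Q_\Pi=\langle j_0(v),u\rangle=\langle\xi_0(u),v\rangle$. The covariance of $a_0$ is at most $I/d$, so

$$\mathbb E|j-j_0|^2=\mathbb E\langle a_0,x-x_0\rangle^2\le4\nu.$$

Each of $|j_0|^2$ and $|\xi_0|^2$ is a normalized chi-squared variable with mean $1$ and variance at most $2/d$. Therefore $|j|$, $|j_0|$ and $|\xi_0|$ all have mean squared distance $O(\mathcal E)$ from $1$. In particular, they lie in $[\frac12,2]$ outside an event of probability $O(\mathcal E)$.

Let hats denote normalization. From (14), $\mathbb E\mu(F(\cdot,v),\hat j)\lesssim\mathcal E$. Since $\mathbb E|\hat j-\hat j_0|^2\lesssim\mathcal E$, Lemma 1(b) gives

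$$\mathbb E\mu(F(\cdot,v),\hat j_0)\lesssim\mathcal E.$$

The forms $\langle\hat j_0,u\rangle$ and $\langle\hat\xi_0,v\rangle$ are positive multiples of $Q_\Pi$. Their ratio lies in $[\frac14,4]$ outside the exceptional event. Hence also

$$\mathbb E\mu(F(u,\cdot),\hat\xi_0)\lesssim\mathcal E.$$

As $\Pi$ is symmetric, $\mathbb E\sigma(j_0)=\mathbb E\sigma(\xi_0)=\sigma(\Pi)$. So $\mathbb E\sigma(\hat j_0)+\mathbb E\sigma(\hat\xi_0)\lesssim\mathcal E$.

Apply Lemma 2(b) to the sections in each direction, and use that $h$ is Lipschitz. For $T_*\in\{T_u,T_v\}$,

$$s-\|T_*F\|^2\lesssim\mathcal E,\qquad\|T_*F-h(Q_\Pi)\|^2\lesssim\mathcal E .$$

The same bounds hold for $G$ with $\Pi'$. Finally, $\|h(Q_\Pi)-h(Q_{\Pi'})\|\lesssim\|\Pi-\Pi'\|_F$. Every term on the right of (5) is therefore $O(\mathcal E)$, so $\Delta\lesssim\mathcal E$. This **proves Theorem 3**. $\square$

### D.4 Upper Bound in the Width Law

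Let $k$ attain $\omega_d$. If $k=1$, then $\omega_d=1$, and any two encoders uniform on a circle suffice.

Otherwise let $z_{\le k}$ be the first $k$ coordinates of $z$, and take $f(z)=g(z)=z_{\le k}/|z_{\le k}|$. Then

$$\nu\le\mathbb E\big(1-|Z_{\le k}|/\sqrt k\big)^2\le2/k.$$

All Hermite terms of $\langle f,Tf\rangle$ are nonnegative, so

$$\operatorname{Proc}\ge\langle f,Tf\rangle\ge\rho_k(1-\nu)\ge\rho_k-2/k.$$

Theorem 3, applied in $\mathbb R^k$, gives $\Delta\lesssim1/k+\rho-\rho_k=\omega_d$. Padding with zeros gives width $d$ without changing any comparison. All three dissimilarities give the same comparisons on unit vectors. Together with Appendix C, this **proves Theorem 2**. $\square$
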